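# Sharp Worst-Case Rates for Dirichlet-Weighted Posteriors under Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap posteriors raise each likelihood term to a random power. We ask how much of classical contraction theory survives this step. We consider losses that vary by at most $b$ over the parameter space and satisfy a Bernstein condition, and we assume the usual prior mass and metric entropy conditions. For every weight vector summing to $n$, we find the worst-case risk of the weighted posterior up to constants. Multinomial weights always preserve the classical rate, but uniform Dirichlet weights have a phase transition at $b=1$, a likelihood ratio of $e$. With entropy $\delta^{-\gamma}$, they attain the classical rate $n^{-1/(2+\gamma)}$ for $b<1$, whereas for $b>1$ their worst-case rate is exactly $(n\log n)^{-1/(2+b\gamma)}$. The same holds for weighted posterior modes under discrete priors. In regular $q$-dimensional models, the weighted posterior contracts at the root-$n$ rate if $(q-2)b<q$ and can fail to do so if $(q-2)b>q$. Finally, in Gaussian regression we construct a sequence of priors whose posterior attains the classical rate while its Dirichlet-weighted version attains no polynomial rate.

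## 1 Introduction

A user of the Bayesian bootstrap deliberates over the loss and the prior, but seldom over the weights. Uniform Dirichlet weights (Rubin, 1981; Newton and Raftery, 1994) are usually treated as a smooth substitute for the multinomial weights of Efron (1979). For empirical processes over Donsker classes, the two indeed give the same limit (Præstgaard and Wellner, 1993). Dirichlet weights are now routinely combined with a prior, either by maximizing the weighted posterior (Newton et al., 2021) or by using all of it (Han and Yang, 2019; Sugasawa, 2026). One would hope that a prior which works well without weights keeps working with them.

Nie and Ročková (2022) examine this hope in their study of deep bootstrap samplers. Their Theorem 4.2 gives contraction of the weighted posterior under conditions on a tilted model and a modified prior, imposed uniformly over the weights. Their Theorem 4.3 treats the weighted mode for bounded losses, using Rademacher complexity. They also point out that weights above one obstruct the argument of Bhattacharya et al. (2019), which needs only prior mass. The natural improvement would be to assume no more than what the *unweighted* posterior needs, namely prior mass together with tests or metric entropy (Ghosal et al., 2000). This paper determines how far one can go in that direction.

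Other general results rely on uniform control of the likelihood. Han and Yang (2019) obtain the rate $\sqrt{\log n/n}$ in smooth parametric models with bounded local bracketing entropy. Fan et al. (2025) treat multinomial weights in nonparametric models through a bracketing integral, with an extra logarithmic factor, and note the lack of a general testing approach for bootstrap samples. Marusic et al. (2025) prove Bernstein–von Mises theorems under a weighted form of local asymptotic normality. Closest in spirit is the sparse normal means analysis of Nie and Ročková (2020). There, the upper tail of the weights enters a sufficient condition, and uniform Dirichlet weights fail because some of them are too small. We are not aware of earlier matching upper and lower rates for randomly weighted posteriors.

We show that large weights carry a price, and we compute it for bounded losses. Our findings are as follows.

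1. In well-specified models, tests and prior mass do not guarantee consistency. Prior mass suffices once the weights are tempered below an explicit sharp threshold.
2. Under prior mass and metric entropy conditions, one explicit function of the weights gives the worst-case risk. For Dirichlet weights and polynomial entropy, this leads to a polynomial loss of rate when likelihood ratios may exceed $e$.
3. In regular models of dimension $q\ge3$, the critical likelihood ratio for root-$n$ contraction is $e^{q/(q-2)}$.

Our upper bounds start from the partition and information inequality method of Zhang (2006). Combining such inequalities with chaining goes back to Audibert and Bousquet (2007). Our examples use densities that spike at the observations, a device we borrow from Barron et al. (1999). Here the spikes are harmless to the ordinary posterior and pay off only at heavily weighted observations.

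Section 2 introduces the framework, Section 3 states the results for bounded losses, and Section 4 turns to Gaussian regression. All proofs are in the Appendix.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $Qf=\int f\,dQ$, and $KL$ for the Kullback–Leibler divergence. The expectation $\mathbb E$ is over the data and, when they are random, the weights. The weights are always independent of the data. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. Losses and partitions are assumed measurable.

## 2 Setting the Stage

### 2.1 Weighted Posteriors and Their Modes

Let $X_1,\dots,X_n$ be iid from $P_0$, and let $\theta_0\in\Theta$ minimize the expected loss. Put

$$\ell_\theta=\ell(\theta;\cdot)-\ell(\theta_0;\cdot),\qquad R(\theta)=P_0\ell_\theta,\qquad d^2(\theta,\theta')=P_0(\ell_\theta-\ell_{\theta'})^2 .$$

A *weight vector* $w$ has nonnegative entries that sum to $n$. Given a prior $\Pi$, the weighted posterior is

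$$\Pi_w(d\theta)\propto e^{-L_w(\theta)}\,\Pi(d\theta),\qquad L_w(\theta)=\sum_{i=1}^n w_i\ell_\theta(X_i).$$

When $\Pi$ is discrete with mass function $\pi$, we also consider the bootstrap draw

$$\hat\theta_w\in\arg\min_\theta\{L_w(\theta)-\log\pi(\theta)\}.$$

A statement about $Q_w$ applies both to $Q_w=\Pi_w$ and, for discrete priors, to the point mass $Q_w=\delta_{\hat\theta_w}$.

**Assumption 1** (Bounded loss and Bernstein condition). There are $b,K>0$ such that $|\ell_\theta-\ell_{\theta'}|\le b$ and $d^2(\theta,\theta_0)\le KR(\theta)$ for all $\theta,\theta'$.

**Assumption 2** (Prior mass at level $\epsilon$). We have $\Pi(R\le\epsilon^2)\ge e^{-n\epsilon^2}$. For the mode, a single atom in $\{R\le\epsilon^2\}$ has mass at least $e^{-n\epsilon^2}$.

The entropy $H(\delta)$ is the logarithm of the smallest number of sets of $d$-diameter at most $\delta$ that partition $\Theta$.

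Our lower bounds require no mis-specification. A *density model with ratio $e^b$* has $\ell(\theta;x)=-\log p_\theta(x)$, true density $p_{\theta_0}$, and $p_\theta\le e^bp_{\theta'}$ for all $\theta,\theta'$. In such a model $R(\theta)=P_0(e^{-\ell_\theta}-1+\ell_\theta)\asymp d^2(\theta,\theta_0)$. Assumption 1 then holds with $K=2e^b$, and $d$ is equivalent to the Hellinger distance.

### 2.2 The Price of a Weight

Suppose that the prior raises the density by a factor $e^b$ on a finely scattered random set of probability $a$. This moves the density by only about $\sqrt a$. Yet an observation of weight $w_i$ multiplies the marginal likelihood by about $1+ae^{bw_i}$. This motivates the modulus

$$\omega_w(a)=\frac1n\sum_{i=1}^n\log\big(1+ae^{bw_i}\big),\qquad 0<a\le1 .$$

By *Dirichlet weights* we mean $w\sim n\times Dir(1,\dots,1)$. We realize them as $w_i=z_i/\bar z$ with iid standard exponential $z_i$. Since $w$ is independent of $\bar z$, we have $w=\mathbb E[z\mid w]$, and therefore

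$$\mathbb E\phi(w)\le\mathbb E\phi(z)\quad\text{for every convex }\phi. \tag{2.1}$$

In particular, $\mathbb E\omega_w(a)\le\int_0^\infty\log(1+ae^{bz})e^{-z}dz$. Splitting this integral at $z=b^{-1}\log(1/a)$ gives

$$\mathbb E\,\omega_w(a)\lesssim\begin{cases}a,&b<1,\\ a\log(e/a),&b=1,\\ a^{1/b},&b>1.\end{cases} \tag{2.2}$$

For Efron's multinomial weights, $\mathbb E\omega_w(a)\le a\,\mathbb Ee^{bw_1}\le a\exp(e^b-1)$ for every $b$.

## 3 Theory

We first ask whether prior mass, alone or together with tests, can be enough. To locate the boundary, we temper the weights by a factor $\alpha>0$.

**Theorem 3.1.** *Let $w$ be Dirichlet weights and put*

$$\alpha_b=\frac1b-\frac1{e^b-1}\in(0,1/2).$$

*(i) If $\alpha<\alpha_b$, then in every density model with ratio $e^b$, Assumption 2 implies $\mathbb E\,\Pi_{\alpha w}R\le C(\alpha,b)\,\epsilon^2$.*

*(ii) If $\alpha>\alpha_b$, in particular if $\alpha=1$, there are a density model with ratio $e^b$ and a prior, both free of $n$, with the following properties. We have $\Pi(\{\theta_0\})=1/2$ and $\inf_{\theta\ne\theta_0}R(\theta)>0$. There are tests of $\theta_0$ against $\Theta\setminus\{\theta_0\}$ with uniformly exponentially small errors. Nevertheless, $\Pi_{\alpha w}(\{\theta_0\})\to0$ in probability.*

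*Proof.* See Appendix A.3.

**Remark 1** (A divergence for random weights). The proof of (i) uses $-\log P_0[(1+\alpha\ell_\theta)^{-1}]$ in place of the Rényi divergence of Bhattacharya et al. (2019). Part (ii) shows that the obstacle noticed by Nie and Ročková (2022) at $\alpha=1$ is not an artifact of the proof.

Replacing tests by entropy restores a useful bound. The next theorem identifies it for each weight vector.

**Theorem 3.2.** *Fix a weight vector $w$ and $\epsilon\in[n^{-1/2},1]$.*

*(i) If Assumptions 1 and 2 hold and $H(\epsilon)\le n\epsilon^2$, then*

$$\mathbb E\,Q_wR\le C(b,K)\,\omega_w(\epsilon^2).$$

*(ii) There are a density model with ratio $e^b$ and a prior that satisfy these conditions and for which $\mathbb E\,\Pi_wR\ge c(b)\,\omega_w(\epsilon^2)$.*

*Proof.* See Appendix A.4.

Unit weights recover the classical bound $\epsilon^2$. So do multinomial weights, with no bracketing condition and no logarithmic factor.

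The example in (ii) depends on $n$ and $w$, and its entropy is constrained at only one scale. Our main result shows that Dirichlet weights lose a power of $n$ even in one fixed model whose entropy is constrained at all scales.

**Theorem 3.3.** *Let $w$ be Dirichlet weights, $\gamma>0$ and $\epsilon_n=n^{-1/(2+\gamma)}$. Consider the following conditions:*

- *Assumption 1 holds;*
- *Assumption 2 holds for large $n$ with $\epsilon\asymp\epsilon_n$;*
- *$H(\delta)\lesssim\delta^{-\gamma}$ for $0<\delta\le1$.*

*For $b\ne1$, put*

$$r_n=\begin{cases}n^{-1/(2+\gamma)},&b<1,\\ (n\log n)^{-1/(2+b\gamma)},&b>1.\end{cases}$$

*(i) These conditions imply $\mathbb E\,Q_wR\lesssim r_n^2$.*

*(ii) For every $b>1$ there are a countable density model with ratio $e^b$ and a prior, both free of $n$, that satisfy the conditions whichever member of the model is true. At one member $\theta_0$, for every positive sequence $m_n\to0$,*

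$$Q_w(R\le m_nr_n^2)\to0\quad\text{in probability}.$$

*Proof.* See Appendix A.5.

**Remark 2** (Rubin versus Efron). By Theorem 3.2, the ordinary posterior, its mode and their multinomial bootstrap versions all attain $\epsilon_n$ throughout the model in (ii). Dirichlet weights in effect multiply the entropy exponent by $b$. For $\gamma=1$ and densities within a factor $10$ of one another, the rate $n^{-1/3}$ becomes roughly $n^{-0.23}$. At $b=1$, our proof gives the upper bound $\epsilon_n\sqrt{\log n}$.

A parametric model has less room for spikes, which moves the threshold. We call a model *regular of dimension $q$* if $\Theta\subset\mathbb R^q$ is bounded and open, Assumption 1 holds, the prior has a Lebesgue density with values in $[1/K,K]$, and

$$d(\theta,\theta')\le K\|\theta-\theta'\|,\qquad K^{-1}\|\theta-\theta_0\|^2\le R(\theta)\le K\|\theta-\theta_0\|^2 .$$

**Theorem 3.4.** *Let $w$ be Dirichlet weights.*

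*(i) In every regular model, $\mathbb E\,\Pi_w\|\theta-\theta_0\|^2\lesssim\log n/n$. If $(q-2)b<q$, then also $\Pi_w(\|\theta-\theta_0\|>M_n/\sqrt n)\to0$ in probability for every $M_n\to\infty$.*

*(ii) If $(q-2)b>q$, there is a regular density model of dimension $q$ with ratio $e^b$ and a uniform prior such that, for some $c>0$ and along a subsequence of sample sizes,*

$$\Pi_w\Big(\|\theta-\theta_0\|\le c\sqrt{\log n/n}\Big)\to0\quad\text{in probability}.$$

*In this model $\theta\mapsto p_\theta(x)$ is infinitely differentiable for every $x$, the Fisher information is continuous and nonsingular, and the ordinary posterior satisfies the Bernstein–von Mises theorem.*

*Proof.* See Appendix A.6.

## 4 Dirichlet Weights in Gaussian Regression

The exponent in Theorem 3.3 tends to zero as $b\to\infty$. This suggests that an unbounded loss may admit no polynomial guarantee, and squared error confirms it.

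Let $Y_i=f_0(U_i)+\xi_i$, where $U_i$ is uniform on $[0,1]^q$ and $\xi_i\sim N(0,1)$ is independent of $U_i$. We use the Gaussian likelihood and the Sobolev class

$$\mathcal F=\{f:\|f\|_\infty\le1,\ \|\nabla f\|_2\le1\}.$$

**Theorem 4.1.** *Let $q\ge3$. There are finitely supported priors on $\mathcal F$, depending on $n$, for which the ordinary posterior contracts in $L^2$ at the rate $n^{-1/(2+q)}$ at every $f_0\in\mathcal F$, while for Dirichlet weights and $f_0=0$,*

$$Q_w\Big(\|f\|_2\le\exp\{-C(\log n)^{2/3}\}\Big)\to0\quad\text{in probability}.$$

*Proof.* See Appendix A.7.

## 5 Discussion

The guarantees of Nie and Ročková (2022) for Dirichlet weights cannot in general be extended to every prior that meets the classical conditions. For bounded losses, we have identified the rate that remains. Multinomial weights are a simple remedy in this setting. The lower bounds concern the exact bootstrap target, so approximating that target more accurately will not remove them.

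Our priors are designed to be unfavorable, and we do not claim that common priors attain the worst case. The results on modes require discrete priors. We have not settled the boundary cases $\alpha=\alpha_b$ and $(q-2)b=q$, the logarithmic factor at $b=1$, or the sharpness of the exponent $2/3$ in Theorem 4.1.

## A Proofs

### A.1 A General Upper Bound

We use two elementary facts. For a bounded variable $G$, $\log\mathbb Ee^G\le\mathbb EG+\mathbb E(e^G-1-G)$. The function $(e^y-1-y)/y^2$ is increasing and at most $e^{\max(y,0)}/2$.

The Donsker–Varadhan inequality $QF\le KL(Q\|\Pi)+\log\Pi e^F$ and Jensen's inequality give, for random $Q$ and $F$,

$$\mathbb E\,QF\le\mathbb E\,KL(Q\|\Pi)+\sup_\theta\log\mathbb Ee^{F(\theta)}. \tag{A.1}$$

The posterior minimizes $QL_w+KL(Q\|\Pi)$ over all $Q$, and the mode minimizes it over point masses. Comparing with $\Pi(\cdot\mid R\le\epsilon^2)$, or with the atom in Assumption 2, gives

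$$\mathbb E\big[Q_wL_w+KL(Q_w\|\Pi)\big]\le2n\epsilon^2. \tag{A.2}$$

Now fix $w$ and a partition of $\Theta$ into $N$ sets. In each set choose a representative whose risk is within $\epsilon^2$ of the infimum over that set. Write $\bar\theta$ for the representative of $\theta$, and put $g_\theta=\ell_{\bar\theta}-\ell_\theta$. For $0<\delta\le1$, define

$$v_i=\min\{w_i,\,b^{-1}\log\delta^{-2}\},\qquad V=\frac1n\sum_i v_i^2e^{\min(b,1)v_i/2}.$$

Since $\max(\log y,0)\le\log(1+y)$ and $\min(1,y)\le2\log(1+y)$,

$$b\sum_i(w_i-v_i)\le n\omega_w(\delta^2),\qquad \delta^2\sum_ie^{bv_i}\le2n\omega_w(\delta^2). \tag{A.3}$$

**Lemma A.1.** *Suppose Assumptions 1 and 2 hold. Let $\psi_\theta\ge0$ be uniformly bounded functions and put $\Lambda_i(\theta)=P_0(e^{v_ig_\theta-\psi_\theta}-1-v_ig_\theta)$. Then*

$$\frac n2\mathbb E\,Q_wR\le\frac52n\epsilon^2+2n\omega_w(\delta^2)+(2b+2+KV)\log N+\sup_\theta\sum_i\Lambda_i(\theta)+\mathbb E\sup_\theta\sum_i\psi_\theta(X_i).$$

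*Proof.* Let $s=1/(2b+2+KV)$, so that $sb\le\min(b,1)/2$ and $sKV\le1$. For each representative,

$$\log\mathbb E\exp\Big\{s\sum_iv_i\big[R(\bar\theta)-\ell_{\bar\theta}(X_i)\big]\Big\}\le\frac{s^2}2nV\,P_0\ell_{\bar\theta}^2\le\frac{sn}2R(\bar\theta).$$

Hence the variable

$$M=\max_{\bar\theta}\Big\{\sum_iv_i\big[R(\bar\theta)-\ell_{\bar\theta}(X_i)\big]-\frac n2R(\bar\theta)\Big\}$$

satisfies $\mathbb EM\le s^{-1}\log N$.

Next, $F(\theta)=\sum_i\{v_i[g_\theta(X_i)-P_0g_\theta]-\psi_\theta(X_i)\}$ satisfies $\log\mathbb Ee^{F(\theta)}\le\sum_i\Lambda_i(\theta)$. We have $|R(\theta)-\ell_\theta|\le2b$ and

$$R(\theta)-\ell_\theta=R(\bar\theta)-\ell_{\bar\theta}+g_\theta-P_0g_\theta .$$

Together with (A.3), these give

$$nR(\theta)-L_w(\theta)\le2n\omega_w(\delta^2)+M+\frac n2\big[R(\theta)+\epsilon^2\big]+F(\theta)+\sum_i\psi_\theta(X_i).$$

Integrate against $Q_w$, take expectations, and apply (A.1) and (A.2). ∎

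Take $\psi=0$ and an optimal partition of diameter $\delta$. Then $\Lambda_i\le\delta^2e^{bv_i}/b^2$, so

$$\mathbb E\,Q_wR\lesssim\epsilon^2+\omega_w(\delta^2)+(1+V)H(\delta)/n. \tag{A.4}$$

For Dirichlet weights, (2.1) gives $\mathbb EV\le\mathbb Ez_1^2e^{z_1/2}=16$. Averaging over $w$ yields

$$\mathbb E\,Q_wR\lesssim\epsilon^2+\mathbb E\omega_w(\delta^2)+H(\delta)/n. \tag{A.5}$$

### A.2 A Family of Spiked Densities

Let the sample space be $[0,1)\cup\{+,-\}$. Let $P_0$ spread mass $1/2$ uniformly over $[0,1)$ and put mass $1/4$ on each sign. Set $\sigma(\pm)=\pm1$ and $\sigma=0$ on $[0,1)$, and write $\sigma_i=\sigma(X_i)$.

For positive integers $k$ and $1/a$, divide $[0,1)$ into $k$ equal blocks and each block into $1/a$ equal cells. For $t\ge0$ and a set $A$ consisting of one cell from each block, define a probability density with respect to $P_0$ by

$$p_A(x)=\begin{cases}e^{b1_A(x)},&x\in[0,1),\\ 1-(e^b-1)a+t\sigma(x),&x\in\{+,-\}.\end{cases}$$

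Call this family of $a^{-k}$ densities $\mathcal M(k,a,t)$. We always take $a,t\le c_0(b)$, with $c_0$ so small that the values at the signs lie in $[e^{-b/2},e^{b/2}]\cap[1/2,3/2]$. Any disjoint union of such families with $p_{\theta_0}=1$ is then a density model with ratio $e^b$. The families have three properties.

**(F1)** The squared $d$-diameter of $\mathcal M(k,a,t)$ is at most $b^2a$. Its members satisfy $R\asymp d^2(\cdot,\theta_0)\asymp a+t^2$, with constants depending only on $b$.

**(F2)** We have $-L_w(A)=b\sum_iw_i1_A(X_i)+S$, where $S$ is the contribution of the signs. Because $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, there is $C_0=C_0(b)$ such that

$$t\sum_iw_i\sigma_i-C_0n(a+t^2)\le S\le t\sum_iw_i\sigma_i .$$

**(F3)** With probability at least $1-n^2/k$, no two observations share a block. In that case, the average of $e^{-L_w}$ over the family equals

$$e^S\prod_{i:\sigma_i=0}(1-a+ae^{bw_i}).$$

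This identity holds for arbitrary nonnegative weights.

### A.3 Proof of Theorem 3.1

The function $u\mapsto\alpha_u=1/u-1/(e^u-1)$, with $\alpha_0=1/2$, is decreasing on $\mathbb R$, since its derivative is $1/(4\sinh^2(u/2))-1/u^2$. For $\alpha u<1$, direct calculation gives

$$\mathbb Ee^{\alpha uz_1}=\frac1{1-\alpha u}=1+\alpha(e^u-1)-\frac{\alpha u(e^u-1)}{1-\alpha u}(\alpha_u-\alpha). \tag{A.6}$$

*(i)* Substitute $u=-\ell_\theta(X_1)\in[-b,b]$ and use $P_0e^{-\ell_\theta}=1$. Since $\alpha<\alpha_b<1/b$, the expectation of (A.6) is at most $1-cP_0\ell_\theta^2$. By (2.1), $\mathbb Ee^{-\alpha L_w(\theta)}\le e^{-c'nR(\theta)}$. Apply (A.1) with $F=c'nR-\alpha L_w$. The comparison leading to (A.2) also applies to $\alpha w$, so $c'n\,\mathbb E\,\Pi_{\alpha w}R\le2n\epsilon^2$.

*(ii)* Let

$$G(a)=\mathbb E\log(1-a+ae^{\alpha bz_1})+\alpha\log\big(1-(e^b-1)a\big).$$

By Fatou's lemma,

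$$\liminf_{a\to0}G(a)/a\ge\mathbb Ee^{\alpha bz_1}-1-\alpha(e^b-1).$$

The right side is infinite if $\alpha b\ge1$, and positive by (A.6) otherwise. Fix an admissible $a$ with $G(a)>0$.

Put prior mass $1/2$ on $\theta_0$, and spread mass $1/(2k(k+1))$ uniformly over $\mathcal M(k,a,0)$ for each $k\ge1$. Every alternative has the same positive risk and gives $[0,1)$ the same probability, which exceeds $1/2$. Hoeffding's inequality therefore provides the tests.

Apply (F3) with weights $\alpha w$ and $k=n^3$. The map $y\mapsto\log(1-a+ae^{\alpha by})$ is Lipschitz, and $n^{-1}\sum_i|w_i-z_i|=|1-\bar z|\to0$. By the law of large numbers, the average of $e^{-L_{\alpha w}}$ over this family is $\exp\{nG(a)/2+o_P(n)\}$. Its prior mass is of order $n^{-6}$, while $L_{\alpha w}(\theta_0)=0$. Hence $\Pi_{\alpha w}(\{\theta_0\})\to0$ in probability. ∎

### A.4 Proof of Theorem 3.2

*(i)* Use (A.4) with $\delta=\epsilon$. Since $1+V\lesssim n^{-1}\sum_ie^{bv_i}$, (A.3) gives $(1+V)\epsilon^2\lesssim\omega_w(\epsilon^2)$.

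*(ii)* Choose an admissible $a\asymp\epsilon^2$ so small that $a\le\epsilon^2$, $b^2a\le\epsilon^2$, and $R\le\epsilon^2$ on $\mathcal M(1,a,0)$. Write $\omega=\omega_w(a)$. By concavity, $\omega\gtrsim\omega_w(\epsilon^2)$. Both models below consist of $\theta_0$ and one family, so $H(\epsilon)\le\log2\le n\epsilon^2$.

If $\omega\le(8C_0+4)a$, take the uniform prior on $\mathcal M(1,a,0)$. Its whole support has $R\gtrsim a\gtrsim\omega$.

Otherwise, take $t^2=c_1\omega$, where $c_1\le1/(8C_0)$ is small enough that $t\le c_0$. This is possible because $\omega\le b+1$. Put half of the prior mass on $\theta_0$ and spread the other half uniformly over $\mathcal M(8n^2,a,t)$.

Let $y_i=\log(1-a+ae^{bw_i})$, so that $\sum_iy_i\ge n(\omega-a)$. By symmetry, $\sum_{i:\sigma_i=0}y_i\ge\frac12\sum_iy_i$ with probability at least $1/2$. Given the set $\{i:\sigma_i=0\}$, we have $\sum_iw_i\sigma_i\ge0$ with probability at least $1/2$. Thus both events and the event in (F3) occur together with probability at least $1/8$. When they do, the log posterior odds against $\theta_0$ are at least

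$$\frac n2(\omega-a)-C_0n(a+t^2)\ge\frac{n\omega}4>0 .$$

By (F1), $\mathbb E\,\Pi_wR\gtrsim t^2\asymp\omega$. ∎

### A.5 Proof of Theorem 3.3

**Upper bound.** For $b<1$, use (A.5) and (2.2) with $\delta=\epsilon_n$. The same choice gives the bound for $b=1$ in Remark 2.

Let $b>1$ and let $n$ be large. We use Lemma A.1 with a penalty that counts the scales at which a spike is visible. Set $\delta_j=2^{-j}\epsilon_n$, and let $J$ be the first index with $\delta_J\le r_n^b$. Then

$$J\lesssim\log n,\qquad \delta_J^{2/b}\asymp r_n^2,\qquad \delta_J^{-\gamma}\asymp nr_n^2\log n,\qquad \lambda:=\log(r_n^2/\epsilon_n^2)\asymp\log n .$$

In the lemma, use an optimal partition of diameter $\delta_0$ and truncate with $\delta=\delta_J$. For $j\in[J]$, let $\theta^{(j)}$ represent $\theta$ in an optimal partition of diameter $\delta_j$, and put $\theta^{(0)}=\bar\theta$. Define

$$E_{j,\theta}=\{\ell_{\bar\theta}-\ell_{\theta^{(j)}}>1/4\},\qquad \psi_\theta=2\sum_{j=1}^J1_{E_{j,\theta}} .$$

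Note that $E_{0,\theta}$ is empty.

*The penalty term.* For each $j$ there are at most $\exp(C\delta_j^{-\gamma})$ distinct sets $E_{j,\theta}$. Each has probability at most $64\epsilon_n^2$ by Chebyshev's inequality. Taking exponential moments with parameter $\lambda$ gives

$$\mathbb E\sup_\theta\sum_i\psi_\theta(X_i)\le2\sum_{j=1}^J\frac{C\delta_j^{-\gamma}+64n\epsilon_n^2e^\lambda}{\lambda}\lesssim nr_n^2 .$$

*The exponential moments.* Suppose that $g_\theta(x)>1/2$ and $\psi_\theta(x)=2m$. Among the $m+1$ indices $J-m,\dots,J$, some $j$ has $x\notin E_{j,\theta}$. For that index, $\ell_{\theta^{(j)}}(x)-\ell_\theta(x)>1/4$. Therefore

$$P_0(g_\theta>1/2,\ \psi_\theta=2m)\le16\sum_{j=J-m}^J\delta_j^2\le22\cdot4^m\delta_J^2 .$$

Since $4<e^2$, summing over $m$ gives $P_0(e^{-\psi_\theta}1\{g_\theta>1/2\})\lesssim\delta_J^2$. Splitting according to whether $g_\theta\le1/2$, we obtain

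$$\Lambda_i(\theta)\le\tfrac12v_i^2e^{v_i/2}\epsilon_n^2+C\delta_J^2e^{bv_i}.$$

By (A.3), $\sum_i\Lambda_i(\theta)\lesssim nV\epsilon_n^2+n\omega_w(\delta_J^2)$.

Finally, $\log N\lesssim n\epsilon_n^2$, $\mathbb EV\le16$ and $\mathbb E\omega_w(\delta_J^2)\lesssim r_n^2$. Averaging Lemma A.1 over $w$ proves (i).

**Lower bound.** We construct the model, check the conditions, and then compare one well-placed atom with the whole neighborhood of $\theta_0$.

*The model.* For a constant $\eta>0$ chosen below, put

$$a_j=2^{-j},\qquad k_j=\lceil a_j^{-\gamma/2}/j\rceil,\qquad t_j^2=\eta a_j^{1/b},\qquad \mathcal M_j=\mathcal M(k_j,a_j,t_j).$$

Let $\Theta$ consist of $\theta_0$ and all $\mathcal M_j$ with $j\ge j_0$, where $j_0\ge3$ makes the families admissible. Spread prior mass $2^{-j}$ uniformly over $\mathcal M_j$, and give an additional $2^{-j}$ to one designated member. The remaining mass, at least $1/2$, goes to $\theta_0$. Note that $\log|\mathcal M_j|\lesssim a_j^{-\gamma/2}$.

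*The conditions.* To bound the entropy, split the families with $b^2a_j>\delta^2$ into singletons. Use one set for each remaining family with $j\le C\log(2/\delta)$, and one set for everything else. By (F1), this gives $H(\delta)\lesssim\delta^{-\gamma}$. Changing the true density changes $d$ by at most a constant factor.

Assumption 2 is immediate at $\theta_0$. If the truth lies in $\mathcal M_j$, a suitable atom is

- the truth itself, when $a_j\ge\epsilon_n^2$;
- the designated member of $\mathcal M_j$, when $a_j<\epsilon_n^2$ and $j\le b\log_2n$;
- $\theta_0$, when $j>b\log_2n$.

*One atom has a large posterior numerator.* Put $x_j=na_j^{1/b}/k_j$ and $x_*=e^{2+4/b}$. Let $j=j(n)$ be the largest index with $x_j\ge x_*$. Then $x_j\le C_1x_*$, where $C_1$ depends only on $b$ and $\gamma$. Fix $\eta=1/(C_0C_1x_*)$, and drop the subscript $j$ from $a_j,k_j,t_j$. We have $j\asymp\log n$, $a^{1/b}\asymp r_n^2$ and $k\asymp nr_n^2$. In particular, $k$ grows polynomially.

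Let $z_l^*$ be the largest $z_i$ among the observations in block $l$, or zero if that block is empty. Put $D_l=\max\{\log(n/k)-z_l^*,0\}$. For $0\le u<\log(n/k)$,

$$\mathbb P(D_l>u)=\Big(1-\frac{e^u}{2n}\Big)^n\le e^{-u/2},$$

so $\mathbb ED_l\le2$. Deleting observation $i$ changes $\sum_lD_l$ by at most $\log n$, and changes it for at most $k$ indices $i$. The Efron–Stein inequality bounds the variance by the expected sum of these squared changes, hence by $k\log^2n$. Since $\bar z=1+O_P(n^{-1/2})$, it follows that

$$\sum_lz_l^*/\bar z\ge k\{\log(n/k)-2-o_P(1)\}.$$

Let $\theta^*\in\mathcal M_j$ raise the cell of the heaviest observation in every nonempty block. We have $t\sum_iw_i\sigma_i=O_P(\sqrt k)$, $na=o(k)$ and $nt^2=\eta x_jk$. Also $\pi(\theta^*)\ge2^{-j}a^k$. By (F2),

$$\log\pi(\theta^*)-L_w(\theta^*)\ge k\{b\log x_j-2b-C_0\eta x_j-o_P(1)\}\ge k\{3-o_P(1)\}. \tag{A.7}$$

*The neighborhood of the truth cannot compete.* Let $\Theta_n=\{R\le m_nr_n^2\}$. If $\mathcal M_l$ meets $\Theta_n$, then (F1) gives $t_l^2\lesssim m_nr_n^2$, and so $a_l\le a':=(Cm_nr_n^2)^b$. Put $v_i=\min\{w_i,b^{-1}\log(1/a')\}$. By (F2) and (A.3), every member $A$ of such a family satisfies

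$$-L_w(A)\le n\omega_w(a')+\sum_i\{bv_i1_A(X_i)+t_lw_i\sigma_i\}.$$

Given $w$, the exponential of the last sum has expectation at most

$$\prod_i\cosh(t_lw_i)\,(1+a'e^{bv_i})\le\exp\Big\{Cm_nr_n^2\sum_iw_i^2+2n\omega_w(a')\Big\}.$$

Now $\sum_iw_i^2=O_P(n)$, and (2.2) gives $\omega_w(a')=O_P(m_nr_n^2)$. The point $\theta_0$ contributes at most one to the numerator. Markov's inequality therefore yields

$$\log\sum_{\theta\in\Theta_n}\pi(\theta)e^{-L_w(\theta)}\le O_P(1+m_nnr_n^2)=o_P(k).$$

Comparison with (A.7) shows that $\Pi_w(\Theta_n)\to0$ in probability and that $\mathbb P(\hat\theta_w\in\Theta_n)\to0$. ∎

### A.6 Proof of Theorem 3.4

**Upper bounds.** The first claim follows from (A.5) and (2.2) with $\epsilon^2=C\log n/n$ and $\delta=n^{-1-b}$.

Suppose that $(q-2)b<q$. Choose a real number $q'\ge q$ with $q'>2$ and $(q'-2)b<q'$. Then there are $\kappa>0$ and $\tau$ such that

$$\max\{\kappa(q'-2),\ b-2\kappa,\ 1/2\}<\tau<1 .$$

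By (2.1), $n^{-1}\sum_ie^{\tau w_i}$ is bounded in probability. It thus suffices to argue uniformly over fixed $w$ with $n^{-1}\sum_ie^{\tau w_i}\le A_0$, for each constant $A_0$.

Consider a nonempty shell $S_r=\{\theta\in\Theta:r<\|\theta-\theta_0\|\le2r\}$. For $j\ge0$, let $T_j\subset S_r$ be a Euclidean $r2^{-j}$-net with at most $C2^{jq}$ points. Let $\theta^{(j)}$ be the net point nearest to $\theta$, and put $W_j=\max_{\theta\in T_j}|\ell_\theta|$. In $L^2(P_0)$,

$$\|W_0\|\lesssim r,\qquad \|W_j\|\le\|W_{j-1}\|+|T_j|^{1/2}Kr2^{1-j}.$$

Hence $P_0W_j^2\lesssim r^22^{j(q'-2)}$.

Let $J$ be a large integer, $j_i=\lceil\kappa w_i/\log2\rceil$ and $g_\theta=\ell_{\theta^{(J)}}-\ell_\theta$. Let $\Delta_i$ be the indicator that $j_i>J$ and $\max(W_J,W_{j_i})(X_i)>1/8$. Then

$$\mathbb E\Delta_i\lesssim r^2e^{\kappa(q'-2)w_i}1\{j_i>J\}.$$

If $\Delta_i=0$ and $g_\theta(X_i)>1/2$, then $\ell_{\theta^{(j)}}(X_i)-\ell_\theta(X_i)>1/4$ for $j=\max(J,j_i)$. This has probability at most $Cr^24^{-j}$. Consequently, $G_i(\theta)=w_i(1-\Delta_i)g_\theta(X_i)$ satisfies

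$$\log\mathbb Ee^{G_i(\theta)}\le w_iP_0g_\theta+bw_i\mathbb E\Delta_i+Cr^2\Big\{4^{-J}w_i^2e^{w_i/2}+e^{bw_i}\min(4^{-J},e^{-2\kappa w_i})\Big\}.$$

After division by $r^2e^{\tau w_i}$, all terms on the right except the first tend to zero as $J\to\infty$, uniformly in $w_i$ and $r$. Set $\eta=1/(10K)$, and fix $J$ so that these terms sum over $i$ to at most $\eta nr^2$.

Outside an event of probability $C/(nr^2)$, the following three bounds hold:

$$\min_{T_J}(L_w-nR)\ge-\eta nr^2,\qquad b\sum_iw_i\Delta_i\le2\eta nr^2,$$

$$\int_{S_r}\exp\Big\{\sum_iG_i(\theta)-nP_0g_\theta\Big\}d\Pi\le\Pi(S_r)e^{2\eta nr^2}.$$

The first two follow from Chebyshev's inequality, since the variances are $O(nr^2)$. The third follows from Markov's inequality.

We have $-L_w(\theta)\le-L_w(\theta^{(J)})+\sum_iG_i(\theta)+b\sum_iw_i\Delta_i$ and $R(\theta^{(J)})-P_0g_\theta=R(\theta)\ge r^2/K$. The three bounds therefore imply

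$$\int_{S_r}e^{-L_w}d\Pi\lesssim r^qe^{-nr^2/(2K)}.$$

Sum over $r=2^lM_n/\sqrt n$ with $l\ge0$. With probability $1-O(M_n^{-2})$, the integral over $\{\|\theta-\theta_0\|>M_n/\sqrt n\}$ is $o(n^{-q/2})$.

For the denominator, let $\bar L$ be the prior average of $L_w$ over the ball of radius $n^{-1/2}$ about $\theta_0$. Its mean and variance are bounded. Jensen's inequality gives $\int e^{-L_w}d\Pi\gtrsim n^{-q/2}e^{-\bar L}$, which completes the proof of (i).

**Lower bound.** Here $q\ge3$. Choose $\zeta>q/(q-2)$, $b'<b$ and $c>0$ such that

$$b'>(\zeta-1)q/2+72c^2. \tag{A.8}$$

This is possible because $(\zeta-1)q/2=q/(q-2)$ when $\zeta=q/(q-2)$.

*The model.* Let $\Theta$ be the open ball about $\theta_0=0$ of radius $\rho\le1/2$, where $(1+\rho)/(1-\rho)\le e^{b-b'}$. Put $s_j=c\sqrt{\log n_j/n_j}$, with $n_j$ increasing so quickly that

$$6s_1<\rho,\qquad 2^j\le\log n_j,\qquad s_{j+1}<\min\{s_j/6,\ e^{-n_j^2}\}.$$

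Fix a unit vector $u_0$ and a smooth $\chi:\mathbb R^q\to[0,1]$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. For $\|u\|\le1$, put

$$h_\theta(j,u)=\chi\big(s_j^{-\zeta}\{\theta-s_j(4u_0+u)\}\big).$$

This vanishes unless $2s_j\le\|\theta\|\le6s_j$, and these annuli are disjoint.

An observation is $(I,U,Z,Y)$, with $I,U,Z$ independent. We take $\mathbb P(I=j)=2^{-j}$ for $j\ge1$, $U$ uniform on the unit ball, and $Z$ with density $1+\theta^\top z$ relative to the uniform law on the unit sphere. Given these, $Y$ is Bernoulli with success probability

$$\frac{1+(e^{b'}-1)h_\theta(I,U)}{1+e^{b'}} .$$

This is a density model with ratio $e^b$, and each density value is smooth in $\theta$.

*Regularity.* On the $j$th annulus,

$$\mathbb E\|\nabla_\theta h_\theta(I,U)\|^2\lesssim s_j^{-2\zeta}s_j^{(\zeta-1)q}=s_j^{\zeta(q-2)-q}\to0\quad\text{as }j\to\infty.$$

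The information contributed by $Y$ is therefore bounded and continuous, including at zero. The information contributed by $Z$ is bounded, continuous and positive definite. Integrating the score along segments gives $d(\theta,\theta')\lesssim\|\theta-\theta'\|$, and hence $R(\theta)\lesssim\|\theta\|^2$. The marginal law of $Z$ gives $R(\theta)\gtrsim\|\theta\|^2$. So the model is regular.

A continuously differentiable root density with continuous information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). The Bernstein–von Mises theorem then holds if the information is nonsingular, the prior density is continuous and positive, and uniformly consistent tests exist (ibid., Theorem 10.1). The sample mean of $Z$ supplies the tests, since $Z$ is bounded with mean $\theta/q$.

*The weighted posterior.* Take $n=n_j$ and $s=s_j$. Uniformly over $\|\theta\|\le6s$, the contribution of the $Z_i$ to $L_w$ has absolute value at most

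$$6s\Big\|\sum_iw_iZ_i\Big\|+36ns^2=\{36c^2+o_P(1)\}\log n .$$

The $Y_i$ contribute nothing on $6s_{j+1}<\|\theta\|\le s$. On $\|\theta\|\le6s_{j+1}$ we use $-L_w\le bn$. Thus

$$\int_{\|\theta\|\le s}e^{-L_w}d\theta\le n^{-q/2+36c^2+o_P(1)}. \tag{A.9}$$

There are $n^{1-o_P(1)}$ indices with $I_i=j$ and $Y_i=1$. The heaviest of them, $i^*$, has $w_{i^*}=\{1+o_P(1)\}\log n$. Under $P_0$, the $U_i$ are independent of this selection. Since $(\zeta-1)q>2$, the probability that another $U_i$ lies within $2s^{\zeta-1}$ of $U_{i^*}$ is $O(ns^{(\zeta-1)q})=o(1)$.

Outside that event, the $Y_i$ contribute exactly $b'w_{i^*}$ to $-L_w$ on the ball of radius $s^\zeta/2$ about $s(4u_0+U_{i^*})$. Therefore

$$\int_\Theta e^{-L_w}d\theta\ge n^{b'-\zeta q/2-36c^2-o_P(1)} .$$

By (A.8), this exceeds (A.9) by a positive power of $n$. ∎

### A.7 Proof of Theorem 4.1

Let $\epsilon_n=n^{-1/(2+q)}$. Bounded subsets of the Sobolev space $W_2^1([0,1]^q)$ have $L^2$ entropy $O(\delta^{-q})$ (Birman and Solomjak, 1967). Hence $\mathcal F$ contains an $\epsilon_n$-net $\mathcal F_0$ with $\log|\mathcal F_0|\lesssim n\epsilon_n^2$.

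Set

$$\tau=\{(8q+4)\log n\}^{1/3},\qquad k=\lfloor ne^{-3\tau^2}\rfloor=n^{1-o(1)},\qquad t=\sqrt{k/n}.$$

Let $\Gamma$ be an $n^{-2}$-net of $[0,1]^q$ with $O(n^{2q})$ points. For $y\in\Gamma$, put $\chi_y(u)=\min\{1,\max(2-n^2\|u-y\|,0)\}$, and define

$$\mathcal F_1=\Big\{t+\tfrac12\max_{l\in[k]}\chi_{y_l}:\ y_1,\dots,y_k\in\Gamma\Big\}.$$

These functions satisfy $\|f\|_2\ge t$ and $\|\nabla f\|_2^2\lesssim kn^{4-2q}\to0$. So $\mathcal F_1\subset\mathcal F$ for large $n$. Let the prior be the equal mixture of the uniform laws on $\mathcal F_0$ and $\mathcal F_1$.

*The ordinary posterior.* Theorem 2.1 of Ghosal et al. (2000) gives Hellinger contraction at rate $\epsilon_n$ under two conditions. The Hellinger entropy at scale $\epsilon_n$ must be $O(n\epsilon_n^2)$. The prior must also give mass $e^{-O(n\epsilon_n^2)}$ to densities whose log-likelihood ratio against the truth has first two moments $O(\epsilon_n^2)$. On $\mathcal F$, the Hellinger distance is equivalent to the $L^2$ distance, and these moments are $O(\|f-f_0\|_2^2)$. Both conditions therefore hold at every $f_0\in\mathcal F$.

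*The weighted posterior.* At $f_0=0$,

$$-L_w(f)=\sum_iw_i\{\xi_if(U_i)-f(U_i)^2/2\}.$$

With $s=1/\max_iw_i$, Gaussian integration gives $\mathbb E[e^{-sL_w(f)}\mid w]\le1$. Since $\max_iw_i=O_P(\log n)$, a union bound yields

$$\max_{f\in\mathcal F_0}\{-L_w(f)\}\le O_P(n\epsilon_n^2\log n)=o_P(k).$$

The number of indices with $z_i\ge2\tau^2$ and $\xi_i\ge\tau$ is binomial, and its mean divided by $k$ tends to infinity. With probability tending to one, there are thus $k$ indices with $w_i\ge\tau^2$ and $\xi_i\ge\tau$. Because $q\ge3$, the design points are also pairwise more than $1/n$ apart with probability tending to one.

On these events, some $f^*\in\mathcal F_1$ equals $t+1/2$ at those $k$ design points and $t$ at all the others. For large $n$,

$$-L_w(f^*)\ge t\sum_iw_i\xi_i-\frac k2+\frac{k\tau^3}4=(2q+1)k\log n-O_P(k).$$

Its log prior mass is at least $-2qk\log n-O(k)$. Hence $\pi(f^*)e^{-L_w(f^*)}\ge e^k$ with probability tending to one, while all of $\mathcal F_0$ contributes at most $e^{o_P(k)}$. It follows that $Q_w(\mathcal F_1)\to1$ in probability. Finally, $t>\exp\{-C(\log n)^{2/3}\}$ for a suitable $C$. ∎
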